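# Reduced Coderivatives and a Constant Rank Theorem for Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lipschitz-like property of a set-valued mapping at a boundary point of its domain, when the domain is not known in advance. We introduce a reduced coderivative, which is computed from the graph alone. For mappings with subsmooth graph, it characterizes the Lipschitz-like property relative to the local domain and gives the exact modulus. The regularity of the domain and formulas for its tangent and normal cones are obtained as conclusions, and this extends the constant rank theorem to set-valued mappings. For smooth equalities and inequalities, the property is equivalent to the relaxed constant positive linear dependence condition. For a semidefinite constraint, we determine all cases in which it holds.

**Keywords:** relative Lipschitz-like property, projectional coderivative, constant rank theorem, subsmooth set, constraint qualification, Hoffman constant

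**MSC Classification:** 49J53, 49K40, 58C07, 90C22, 90C31

## 1 Introduction

The Lipschitz-like property of Aubin [1] expresses that the solutions $u\in S(x)$ of a parametric problem move at most proportionally to the parameter $x$. By the Mordukhovich criterion [2, 3], it holds at $\bar x$ for $\bar u$ exactly when $D^*S(\bar x\mid\bar u)(0)=\{0\}$. For smooth equalities and inequalities with perturbed right-hand sides, this is the Mangasarian–Fromovitz constraint qualification (MFCQ); see [3, 4].

The property forces solvability for all parameters near $\bar x$, so it fails on the boundary of the domain. Stability among the solvable parameters may still hold there. Hoffman's theorem [5] gives it for linear inequalities, and the constant rank theorem gives it for smooth equations of constant rank. General results have been developed for stability relative to a prescribed set $X$. Sufficient conditions were found in [6]. Meng, Li, Yao and Yang [7] introduced the projectional coderivative and proved a generalized Mordukhovich criterion for closed convex $X$. Yao, Meng, Li and Yang [8] proved it for smooth manifolds and derived calculus rules. Other coderivatives relative to convex sets appear in [9, 10].

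These criteria take $X$ and its tangent cones as data. However, the most natural choice of $X$ is the set of parameters for which a solution exists near $\bar u$. This set is a projection of the graph. It usually has no explicit description, and it need not be convex or a manifold. Results relative to the domain have therefore relied on extra information. In [11], linear complementarity problems are treated when the domain is known to be convex. In [12], smooth equations are studied through the tangent cone to the image. For nonlinear inequalities, sufficient conditions of constant rank type are proved in [13–15], under convexity or an a priori inner semicontinuity assumption.

Our aim is a criterion in which the domain does not appear. The starting point is [8, Theorem 4.3(e)], which writes the criterion on a manifold $X$ as $D^*S|_X(\bar x\mid\bar u)(0)=N_X(\bar x)$. We read this identity backwards and use $D^*S(x\mid u)(0)$ as a candidate for the normal cone to the unknown domain. Its polar replaces $T_X(x)$ in the projectional coderivative, and the result is the *reduced coderivative* $D^*_{\rm red}S$. Our main result, Theorem 4.3, states that if the graph of $S$ is subsmooth, then

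$$S\text{ is Lipschitz-like on its local domain}\iff D^*_{\rm red}S(\bar x\mid\bar u)(0)=\{0\},$$

and the exact modulus is $|D^*_{\rm red}S(\bar x\mid\bar u)|^+$. Subsmooth graphs include closed convex graphs and the graphs of all systems $g(u)-x\in K$ with $g$ of class $\mathcal C^1$ and $K$ closed and convex. No constraint qualification is needed for this. The criterion has the following consequences.

- When it holds, the local domain is subsmooth and its normal cone at $x$ is $D^*S(x\mid u)(0)$, whichever nearby solution $u$ is chosen (Theorem 4.4).
- If the cones $D^*S(x\mid u)(0)$ are subspaces of constant dimension, then the local domain is a $\mathcal C^1$ manifold and $S$ is Lipschitz-like relative to it (Theorem 4.5).
- For equalities and inequalities, the property is *equivalent* to the relaxed constant positive linear dependence condition (RCPLD) of [16], which relaxes a condition of Qi and Wei [17]. Thus RCPLD plays on the boundary the role that MFCQ plays in the interior (Theorem 6.2).
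- For a semidefinite constraint, the property holds only under Robinson's condition and in two explicit degenerate cases (Theorem 6.3).

The key step is Proposition 3.2, which turns a bound on the reduced coderivative into a bound on multipliers. The passage from bounded multipliers to a Lipschitz estimate follows an idea used in [13–15] and in the work of Zheng and Ng [18] on calmness of subsmooth mappings. In particular, the sufficiency of RCPLD is close to [15], and the new part of that equivalence is its necessity. Subsmoothness cannot be weakened to Clarke regularity (Example 4.1). Solution mappings of variational inequalities usually do not have subsmooth graphs and are not covered.

Section 2 fixes the notation and defines the local domain. Section 3 introduces the reduced coderivative and proves the multiplier estimates. Section 4 contains the criterion and the constant rank theorem. Section 5 derives an exact chain rule, and Section 6 treats constraint systems.

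## 2 Preliminaries

Our notation follows [3]. Norms are Euclidean, $\mathbb B_\delta(x)$ is a closed ball, $\mathbb B$ is the closed unit ball, and $H^\circ$ is the polar of a cone $H$. If $H$ is a closed convex cone and $w=\operatorname{proj}_{H^\circ}(x^*)$, then Moreau's decomposition [3, 12.22] gives

$$\|w\|=d(x^*,H),\qquad \langle x^*,w\rangle=\|w\|^2. \tag{2.1}$$

For a locally closed set $C$, we write $T_C(c)$, $\widehat N_C(c)=T_C(c)^\circ$ and $N_C(c)$ for the tangent, regular normal and limiting normal cones. The mapping $N_C$ is outer semicontinuous relative to $C$, and limiting normals are limits of proximal normals [3, 6.6, 6.18]. The set $C$ is (Clarke) regular at $c$ if $N_C(c)=\widehat N_C(c)$. In that case $T_C(c)$ and $N_C(c)$ are mutually polar convex cones, and $(C-c)/t\to T_C(c)$ as $t\searrow0$ [3, 6.30].

### 2.1 Subsmooth sets

**Definition 2.1.** A set $C$ is *subsmooth around* $\bar c\in C$ if it is locally closed at $\bar c$ and every $c_0\in C$ near $\bar c$ has the following property: for each $\varepsilon>0$ there is $\delta>0$ such that

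$$\langle v,c'-c\rangle\le\varepsilon\|v\|\,\|c'-c\|\qquad\forall c,c'\in C\cap\mathbb B_\delta(c_0),\ v\in N_C(c). \tag{2.2}$$

This is the notion of [19], required at all nearby points. At a single point, (2.2) is the super-regularity of [20]. Taking $c=c_0$ shows that $C$ is regular at $c_0$. Closed convex sets, $\mathcal C^1$ manifolds, prox-regular sets and products of subsmooth sets are subsmooth. We also need the following standard fact.

**Lemma 2.1.** *Let $\Phi$ be $\mathcal C^1$, let $D$ be subsmooth around $\Phi(\bar c)$, and let $N_D(\Phi(\bar c))\cap\ker\nabla\Phi(\bar c)^*=\{0\}$. Then $C=\Phi^{-1}(D)$ is subsmooth around $\bar c$, and $N_C(c)=\nabla\Phi(c)^*N_D(\Phi(c))$ for $c\in C$ near $\bar c$.*

*Proof.* By outer semicontinuity, there is $\beta$ with $\|y\|\le\beta\|\nabla\Phi(c)^*y\|$ for all $c\in C$ near $\bar c$ and all $y\in N_D(\Phi(c))$. The formula for $N_C(c)$ then follows from [3, Theorem 6.14]. If $v=\nabla\Phi(c)^*y$ and $c,c'\to c_0$ in $C$, then

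$$\langle v,c'-c\rangle=\langle y,\Phi(c')-\Phi(c)\rangle+\|y\|\,o(\|c'-c\|)\le\beta\|v\|\,o(\|c'-c\|).\qquad\square$$

### 2.2 Relative Lipschitz-like property and the local domain

Throughout, $S:\mathbb R^n\rightrightarrows\mathbb R^m$ has graph $G$, which is locally closed at $\bar p=(\bar x,\bar u)\in G$. For $p=(x,u)\in G$, we abbreviate the graphical derivative $DS(x\mid u)$ and the coderivative $D^*S(x\mid u)$ to $DS(p)$ and $D^*S(p)$. Thus

$$z\in DS(p)(w)\iff(w,z)\in T_G(p),\qquad x^*\in D^*S(p)(u^*)\iff(x^*,-u^*)\in N_G(p).$$

The outer norm of a positively homogeneous mapping $A$ is $|A|^+=\sup\{\|a\|: a\in A(b),\ \|b\|\le1\}$.

The mapping $S$ has the *Lipschitz-like property relative to* $X\ni\bar x$ at $\bar x$ for $\bar u$ [3, Definition 9.36] if there are $\kappa\geq 0$ and neighborhoods $V$ of $\bar x$ and $W$ of $\bar u$ such that

$$S(x)\cap W\subset S(x')+\kappa\|x-x'\|\mathbb B\qquad\forall x,x'\in X\cap V. \tag{2.3}$$

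The infimum of such $\kappa$ is $\operatorname{lip}_XS(\bar p)$. The projectional coderivative of [7] is given by

$$t^*\in D^*_XS(\bar p)(u^*)\iff(t^*,-u^*)\in\limsup_{p\to\bar p,\ p\in\operatorname{gph}S|_X}\operatorname{proj}_{T_X(x)\times\mathbb R^m}N_{\operatorname{gph}S|_X}(p), \tag{2.4}$$

where $S|_X$ is the restriction of $S$ to $X$. When $X$ is closed and convex [7] or a smooth manifold [8], property (2.3) is equivalent to $D^*_XS(\bar p)(0)=\{0\}$. Our proofs do not use these two results.

For $\delta>0$, put

$$U_\delta=\mathbb B_\delta(\bar x)\times\mathbb B_\delta(\bar u),\qquad X_\delta=\{x\in\mathbb B_\delta(\bar x): S(x)\cap\mathbb B_\delta(\bar u)\ne\emptyset\}.$$

The set $X_\delta$ is compact when $\delta$ is small.

**Definition 2.2.** The mapping $S$ is *Lipschitz-like on its local domain* at $\bar p$ with constant $\kappa$ if, for some $\delta>0$,

$$d(u,S(x'))\le\kappa\|x-x'\|\qquad\forall(x,u)\in G\cap U_\delta,\ x'\in X_\delta. \tag{2.5}$$

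The infimum of such $\kappa$ is denoted by $\operatorname{lip}_{\rm dom}S(\bar p)$.

**Proposition 2.2.** *The mapping $S$ is Lipschitz-like on its local domain at $\bar p$ if and only if it has the Lipschitz-like property relative to some set $X$ containing one of the sets $X_\delta$. Any such $X$ coincides near $\bar x$ with $X_\delta$ for every small $\delta$, and $\operatorname{lip}_XS(\bar p)=\operatorname{lip}_{\rm dom}S(\bar p)$.*

*Proof.* Condition (2.5) gives (2.3) for $X=X_\delta$ with any larger constant. Conversely, assume (2.3) and take $\delta$ so small that $X_\delta\subset X$ and $U_\delta\subset V\times W$. Then (2.5) holds with the same constant. Moreover, $d(\bar u,S(x))\le\kappa\|x-\bar x\|$ on $X\cap V$, so all points of $X$ near $\bar x$ belong to $X_\delta$. The moduli agree because $\operatorname{lip}_XS(\bar p)$ depends only on the part of $X$ near $\bar x$. $\square$

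We call such a set $X$ the *local domain*. By Proposition 2.2, $S$ is Lipschitz-like relative to all of $\operatorname{dom}S$ exactly when (2.5) holds and $d(\bar u,S(x))\to0$ as $x\to\bar x$ in $\operatorname{dom}S$. The second requirement depends on solutions far from $\bar u$, so no derivative at $\bar p$ can detect it.

## 3 Reduced coderivatives and properties of subsmooth graphs

In Sections 3 and 4 we assume, unless stated otherwise, that $G$ is subsmooth around $\bar p$. The phrase "$p$ near $\bar p$" always refers to points $p=(x,u)\in G$. For such points, put

$$H(p):=D^*S(p)(0).$$

The mapping $H$ is outer semicontinuous, and regularity of $G$ gives

$$H(p)=(\operatorname{dom}DS(p))^\circ,\qquad H(p)^\circ=\operatorname{cl}\operatorname{dom}DS(p). \tag{3.1}$$

**Definition 3.1.** The *reduced coderivative* $D^*_{\rm red}S(\bar p):\mathbb R^m\rightrightarrows\mathbb R^n$ is defined by

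$$t^*\in D^*_{\rm red}S(\bar p)(u^*)\iff(t^*,-u^*)\in\limsup_{p\to\bar p,\ p\in G}\operatorname{proj}_{H(p)^\circ\times\mathbb R^m}N_G(p).$$

If $H(\bar p)=\{0\}$, then $H(p)=\{0\}$ nearby and $D^*_{\rm red}S(\bar p)=D^*S(\bar p)$.

For $\kappa\ge0$, we consider three conditions at a point $p$. They bound tangents, reduced normals and multipliers, respectively:

$$d(0,DS(p)(w))\le\kappa\|w\|\qquad\forall w\in\operatorname{dom}DS(p), \tag{T$_\kappa$}$$

$$d(x^*,H(p))\le\kappa\|u^*\|\qquad\forall u^*,\ \forall x^*\in D^*S(p)(u^*), \tag{R$_\kappa$}$$

$$d(0,D^*S(p)(u^*))\le\kappa\|u^*\|\qquad\forall u^*\in\operatorname{dom}D^*S(p). \tag{M$_\kappa$}$$

**Proposition 3.1.** *The number $|D^*_{\rm red}S(\bar p)|^+$ is the infimum of all $\kappa$ such that $(\mathrm R_\kappa)$ holds at every $p$ near $\bar p$. It is finite if and only if $D^*_{\rm red}S(\bar p)(0)=\{0\}$.*

*Proof.* By (2.1), $(\mathrm R_\kappa)$ says that $\|t^*\|\le\kappa\|u^*\|$ for all projected normals $(t^*,-u^*)$ at $p$. This inequality passes to the outer limit.

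Conversely, let $\kappa>0$ and suppose that $(\mathrm R_\kappa)$ fails at points $p_j\to\bar p$. There are projected normals at $p_j$ with $1=\|t_j^*\|>\kappa\|u_j^*\|$. Any cluster point shows that $|D^*_{\rm red}S(\bar p)|^+\ge\kappa$.

The last assertion follows from [3, Proposition 9.23], since the graph of $D^*_{\rm red}S(\bar p)$ is a closed cone. $\square$

**Example 3.1.** Let $S=F^{-1}$ with $F$ of class $\mathcal C^1$. Then $x^*\in D^*S(p)(u^*)$ means $\nabla F(u)^*x^*=u^*$, and $H(p)=\ker\nabla F(u)^*$. For $\kappa>0$, condition $(\mathrm R_\kappa)$ says that the nonzero singular values of $\nabla F(u)$ are at least $1/\kappa$. Singular values are continuous, so $D^*_{\rm red}S(\bar p)(0)=\{0\}$ if and only if $\nabla F$ has constant rank near $\bar u$.

**Example 3.2.** Let $S(x)=\{u\in\mathbb R: u\le x_1,\ -u-u^2\le x_2\}$ and $\bar p=0$. If at most one constraint is active at $p$, then $H(p)=\{0\}$. If both are active, then $H(p)=\mathbb R_-(1+2u,1)$. Projecting the normals and passing to the limit gives

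$$D^*_{\rm red}S(\bar p)(u^*)=\Big\{\tfrac{u^*}{2}(1,-1),\ \big(\min\{u^*,0\},\min\{-u^*,0\}\big)\Big\}.$$

This mapping has outer norm $1$, although $D^*S(\bar p)(0)\ne\{0\}$. For small $\delta$, the set $X_\delta$ coincides near $0$ with $\{x: x_2\ge-x_1-x_1^2\}$, which is neither convex nor a manifold around $0$.

Under $(\mathrm R_\kappa)$, every $x^*\in D^*S(p)(u^*)$ is close to some $h\in H(p)$. We cannot obtain a small multiplier by subtracting $h$, because $x^*-h$ need not belong to $D^*S(p)(u^*)$. The next result shows that a small multiplier exists nevertheless.

**Proposition 3.2 (Bounded multipliers).** *If $(\mathrm R_\kappa)$ holds at every $p$ near $\bar p$, then so does $(\mathrm M_\kappa)$.*

*Proof.* Fix $p$ near $\bar p$ and put $T=T_G(p)$, a closed convex cone. We first show that

$$\langle a,w\rangle\ge-\kappa\|b\|\,\|w\|\qquad\text{whenever } q=(w,z)\in T,\ \ \nu=(a,-b)\in N_T(q). \tag{3.2}$$

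Let $t_j\searrow0$. For large $j$, let $q_j=(w_j,z_j)$ be a point of $(G-p)/t_j$ nearest to $q+\nu$. It exists because $G$ is locally closed. Since $(G-p)/t_j\to T$, the sequence $(q_j)$ is bounded, and each of its cluster points is a point of $T$ nearest to $q+\nu$. The only such point is $q$. Hence $q_j\to q$, and

$$(a_j,-b_j):=q+\nu-q_j\to\nu .$$

The vector $(a_j,-b_j)$ is a proximal normal to $G$ at $p_j=p+t_jq_j$. By $(\mathrm R_\kappa)$ at $p_j$, there is $h_j\in H(p_j)$ with $\|a_j-h_j\|\le\kappa\|b_j\|$. The sequence $(h_j)$ is bounded. Apply (2.2) with $c_0=c'=p$, $c=p_j$ and $v=(h_j,0)$, and divide by $t_j$. This gives $\liminf_j\langle h_j,w_j\rangle\ge0$. Now (3.2) follows by passing to the limit in

$$\langle a_j,w_j\rangle\ge\langle h_j,w_j\rangle-\kappa\|b_j\|\,\|w_j\|.$$

Next, let $u^*\in\operatorname{dom}D^*S(p)$ with $\|u^*\|=1$, and let $\tilde\kappa>\kappa$. The coercive convex function

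$$(w,z)\mapsto\tilde\kappa\|w\|+\tfrac12\|z+u^*\|^2$$

attains its minimum over $T$ at some $(w,z)$. Put $b=z+u^*$. Comparison with the origin gives $\|b\|\le1$. The optimality condition provides a vector $a$ with

$$(a,-b)\in N_T(w,z),\qquad\|a\|\le\tilde\kappa,\qquad\langle a,w\rangle=-\tilde\kappa\|w\|.$$

By (3.2), $\tilde\kappa\|w\|\le\kappa\|w\|$, so $w=0$.

Since $(0,z)\in T$ and $(x^*,-u^*)\in T^\circ$ for some $x^*$, we have $\langle u^*,z\rangle\ge0$. The inequality $1\ge\|b\|^2=1+2\langle u^*,z\rangle+\|z\|^2$ then forces $z=0$. Thus $(a,-u^*)\in N_T(0)=N_G(p)$, and so $d(0,D^*S(p)(u^*))\le\tilde\kappa$. Letting $\tilde\kappa\searrow\kappa$ and using positive homogeneity completes the proof. $\square$

Bounded multipliers allow us to lift normals from the values of $S$ to its graph.

**Lemma 3.3.** *Suppose that $G$ is locally closed at $p=(x,u)$ and that $(\mathrm M_\kappa)$ holds at all points of $G$ near $p$. Then for each $v\in N_{S(x)}(u)$ there is $x^*$ with $(x^*,v)\in N_G(p)$ and $\|x^*\|\le\kappa\|v\|$.*

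*Proof.* First let $v$ be a proximal normal. After scaling, $u$ is the unique point of $S(x)$ nearest to $u+v$. Take a compact neighborhood $U$ of $p$ with $G\cap U$ closed, and let $p_j=(x_j,u_j)$ minimize

$$j\|x'-x\|^2+\|u'-u-v\|^2\qquad\text{over }(x',u')\in G\cap U.$$

Comparison with $p$ gives $x_j\to x$ and $\|u_j-u-v\|\le\|v\|$. Hence $u$ is the only cluster point of $(u_j)$, and $p_j\in\operatorname{int}U$ for large $j$. With $v_j=u+v-u_j$, optimality gives $(j(x-x_j),v_j)\in N_G(p_j)$. By $(\mathrm M_\kappa)$, there are $x_j^*$ with $(x_j^*,v_j)\in N_G(p_j)$ and $\|x_j^*\|\le\kappa\|v_j\|$. Any cluster point of $(x_j^*)$ is as required.

A general $v$ is a limit of proximal normals at points of $S(x)$ converging to $u$. Their lifts are bounded, so we can pass to the limit once more. $\square$

## 4 Lipschitz-like property on the local domain

We prove necessity and sufficiency separately and then combine them.

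**Lemma 4.1 (Necessity).** *Suppose that (2.5) holds. Then at every $p$ near $\bar p$ we have $\operatorname{dom}DS(p)=T_{X_\delta}(x)$, and $(\mathrm T_\kappa)$ holds. Moreover, $(\mathrm T_\kappa)$ implies $(\mathrm R_\kappa)$ at any point where $G$ is regular.*

*Proof.* Let $p\in G\cap\operatorname{int}U_\delta$. Points of $G$ near $p$ project into $X_\delta$, so $\operatorname{dom}DS(p)\subset T_{X_\delta}(x)$.

Conversely, let $x+t_jw_j\in X_\delta$ with $t_j\searrow0$ and $w_j\to w$. By (2.5), there are $u_j\in S(x+t_jw_j)$ with $\|u_j-u\|\le\kappa t_j\|w_j\|+t_j^2$. Any cluster point $z$ of $(u_j-u)/t_j$ satisfies $z\in DS(p)(w)$ and $\|z\|\le\kappa\|w\|$. This proves the first assertion.

Now assume $(\mathrm T_\kappa)$ and let $x^*\in D^*S(p)(u^*)$. By regularity, $\langle x^*,w\rangle\le\langle u^*,z\rangle$ for all $(w,z)\in T_G(p)$. Hence $\langle x^*,w\rangle\le\kappa\|u^*\|\,\|w\|$ on $\operatorname{dom}DS(p)$, and by (3.1) also on $H(p)^\circ$. Take $w=\operatorname{proj}_{H(p)^\circ}(x^*)$ and use (2.1). $\square$

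**Lemma 4.2 (Sufficiency).** *If $(\mathrm M_\kappa)$ holds at every $p$ near $\bar p$, then $S$ is Lipschitz-like on its local domain at $\bar p$ with any constant $\tilde\kappa>\kappa$.*

*Proof.* Choose $\varepsilon>0$ such that $\theta:=\varepsilon(1+\kappa)<1$ and $(\kappa+\theta)/(1-\theta)\le\tilde\kappa$. Choose $\delta>0$ such that $G\cap U_{4\delta}$ is closed, $(\mathrm M_\kappa)$ holds at its points, and the inequality in (2.2) holds for all pairs of its points.

Let $(x,u)\in G\cap U_\delta$ and $x'\in X_\delta$. Then $\rho:=d(u,S(x'))\le2\delta$, and this distance is attained at some $u'\in\mathbb B_{3\delta}(\bar u)$. We may assume that $\rho>0$. Since $u-u'\in N_{S(x')}(u')$, Lemma 3.3 gives $(x^*,u-u')\in N_G(x',u')$ with $\|x^*\|\le\kappa\rho$. By (2.2),

$$\langle x^*,x-x'\rangle+\rho^2\le\theta\rho\,(\|x-x'\|+\rho).$$

Dividing by $\rho$, we obtain $(1-\theta)\rho\le(\kappa+\theta)\|x-x'\|$. $\square$

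**Theorem 4.3 (Criterion on the local domain).** *Let $\operatorname{gph}S$ be subsmooth around $\bar p=(\bar x,\bar u)$. The following are equivalent:*

- **(a)** *$S$ is Lipschitz-like on its local domain at $\bar p$.*
- **(b)** *$D^*_{\rm red}S(\bar p)(0)=\{0\}$.*
- **(c)** *$|D^*_{\rm red}S(\bar p)|^+<+\infty$.*
- **(d)** *For some $\kappa$, $(\mathrm T_\kappa)$ holds at every $p$ near $\bar p$.*
- **(e)** *For some $\kappa$, $(\mathrm R_\kappa)$ holds at every $p$ near $\bar p$.*
- **(f)** *For some $\kappa$, $(\mathrm M_\kappa)$ holds at every $p$ near $\bar p$.*

*Moreover,*

$$\operatorname{lip}_{\rm dom}S(\bar p)=|D^*_{\rm red}S(\bar p)|^+,$$

*and this number is the infimum of the constants $\kappa$ in each of (d), (e) and (f).*

*Proof.* Lemma 4.1 and Proposition 3.2 give (a) $\Rightarrow$ (d) $\Rightarrow$ (e) $\Rightarrow$ (f), with the same constant throughout. Lemma 4.2 gives (f) $\Rightarrow$ (a) with any larger constant. Proposition 3.1 supplies the equivalence with (b) and (c), and the formula for the modulus. $\square$

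When $\operatorname{dom}DS(p)=\mathbb R^n$ for all $p$ near $\bar p$, condition (d) is the Aubin criterion [21]. We next recover the geometry of the domain and of the values from the graph. For a linear equation, the four cones below are the four fundamental subspaces of its matrix.

**Theorem 4.4 (Structure of the domain and the values).** *Suppose that the conditions of Theorem 4.3 hold, and let $X$ be the local domain. Then $X$ is subsmooth around $\bar x$. For every $p=(x,u)$ near $\bar p$,*

$$T_X(x)=\operatorname{dom}DS(p),\qquad N_X(x)=D^*S(p)(0), \tag{4.1}$$

$$T_{S(x)}(u)=DS(p)(0),\qquad N_{S(x)}(u)=-\operatorname{dom}D^*S(p). \tag{4.2}$$

*In particular, $D^*S(x\mid u)(0)$ does not depend on $u$, and $D^*_XS(\bar p)=D^*_{\rm red}S(\bar p)$.*

*Proof.* Take $X=X_\delta$, where $\delta$ is small and (2.5) holds, and put $\ell=\kappa+1$. Lemma 4.1 gives the first formula in (4.1). Taking polars gives $\widehat N_X(x)=H(p)$ for all $p$ near $\bar p$. If $x_j\to x$ in $X$, then (2.5) provides $u_j\in S(x_j)$ with $u_j\to u$, so that $\widehat N_X(x_j)=H(x_j,u_j)$ for large $j$. Outer semicontinuity of $H$ now yields $N_X(x)=H(p)$.

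Every $x\in X$ near $\bar x$ is the first component of some $p=(x,u)$ near $\bar p$. Fix such a point and let $\varepsilon>0$. For $x_1,x_2\in X$ near $x$, choose $u_i\in S(x_i)$ with

$$\|u_1-u\|\le\ell\|x_1-x\|,\qquad\|u_2-u_1\|\le\ell\|x_2-x_1\|.$$

If $h\in N_X(x_1)$, then $(h,0)\in N_G(x_1,u_1)$. So (2.2) for $G$ at $p$ gives

$$\langle h,x_2-x_1\rangle\le\varepsilon(1+\ell)\|h\|\,\|x_2-x_1\|$$

when $x_1,x_2$ are close enough to $x$. Hence $X$ is subsmooth around $\bar x$.

By Lemma 3.3, $N_{S(x)}(u)\subset-\operatorname{dom}D^*S(p)$. Restricting the defining inequality of a regular normal to $G$ to the set $\{x\}\times S(x)$ shows that $-\operatorname{dom}D^*S(p)\subset\widehat N_{S(x)}(u)$. Thus $S(x)$ is regular at $u$ and the second formula in (4.2) holds. Taking polars gives the first.

Finally, $\operatorname{gph}S|_X$ coincides with $G$ near $\bar p$, and $T_X(x)=H(p)^\circ$. Therefore (2.4) agrees with Definition 3.1. $\square$

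The manifold in [8, Theorem 4.3] is given in advance, whereas the next theorem produces it. For a graph that is itself a manifold, the statement follows from the classical constant rank theorem; see [22] for that setting.

**Theorem 4.5 (Constant rank theorem).** *Let $\operatorname{gph}S$ be subsmooth around $\bar p$, and let $0\le k\le n$. The following are equivalent:*

- **(a)** *$D^*S(p)(0)$ is a linear subspace of dimension $k$ for every $p$ near $\bar p$.*
- **(b)** *$S$ is Lipschitz-like on its local domain at $\bar p$, and this domain is a $\mathcal C^1$ manifold of codimension $k$ around $\bar x$.*

*Proof.* The implication (b) $\Rightarrow$ (a) follows from (4.1).

Assume (a). An outer semicontinuous mapping whose values are subspaces of a fixed dimension is continuous, so $H$ is continuous. Let $t^*\in D^*_{\rm red}S(\bar p)(0)$. There are $p_j\to\bar p$ and $(x_j^*,-u_j^*)\in N_G(p_j)$ such that $u_j^*\to0$ and $t_j^*:=\operatorname{proj}_{H(p_j)^\perp}(x_j^*)\to t^*$. The convex cone $N_G(p_j)$ contains the subspace $H(p_j)\times\{0\}$, so it also contains $(t_j^*,-u_j^*)$. In the limit, $t^*\in H(\bar p)\cap H(\bar p)^\perp=\{0\}$.

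Theorems 4.3 and 4.4 therefore apply. The local domain $X$ is subsmooth, and $N_X(x)$ is a $k$-dimensional subspace that depends continuously on $x\in X$ near $\bar x$.

Let $L=T_X(\bar x)$ and $P=\operatorname{proj}_L$. Using (2.2) with $v=\operatorname{proj}_{N_X(x)}(x'-x)$, we get $d(x'-x,T_X(x))=o(\|x'-x\|)$ as $x,x'\to\bar x$ in $X$. Hence, for small $\eta>0$,

$$\|x'-x\|\le2\|P(x'-x)\|\quad\text{and}\quad N_X(x)\cap L=\{0\}\qquad\forall x,x'\in X\cap\mathbb B_\eta(\bar x).$$

Let $a\in L$ with $\|a-P\bar x\|<\eta/4$, and let $x$ minimize $\|Px-a\|$ over $X\cap\mathbb B_\eta(\bar x)$. Then $\|x-\bar x\|\le4\|a-P\bar x\|<\eta$. Optimality gives $a-Px\in N_X(x)\cap L$, so $Px=a$.

Thus $X$ is, near $\bar x$, the graph of a Lipschitz mapping $\varphi$ from an open subset of $L$ into $L^\perp$. Each nearby tangent cone $T_X(x)$ is the graph of a linear mapping $L\to L^\perp$ that depends continuously on $x$. Since $\varphi$ is Lipschitz, this linear mapping is its derivative at $Px$. Hence $\varphi$ is $\mathcal C^1$. $\square$

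**Example 4.1 (Clarke regularity is not enough).** Let $S:\mathbb R^2\rightrightarrows\mathbb R$ have the graph

$$G=\{(t,\,s t^4,\,s t^2): t\in\mathbb R,\ s=\pm1\}.$$

This set is regular at every point, with tangent line spanned by $(1,4st^3,2st)$. Each $H(p)$ is a line, and $(\mathrm T_\kappa)$, $(\mathrm R_\kappa)$ and $(\mathrm M_\kappa)$ hold with $\kappa=2|t|$. In particular, $|D^*_{\rm red}S(0)|^+=0$. However, $S(t,\pm t^4)=\{\pm t^2\}$, so (2.5) fails at the origin for every constant. The domain is also not a manifold around $0$.

## 5 An exact chain rule

For two set-valued factors, the chain rules in [3, Theorem 10.37] and [8, Theorem 5.1] are shown to be equalities when the graphs are convex. Related estimates under calmness assumptions on the intermediate mapping are given in [23]. The graph of a composition is the domain of this intermediate mapping. Theorem 4.4 therefore yields an equality for nonconvex graphs, under a condition on the coderivatives of the factors.

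**Theorem 5.1.** *Let $S_1:\mathbb R^n\rightrightarrows\mathbb R^l$ and $S_2:\mathbb R^l\rightrightarrows\mathbb R^m$ have graphs that are subsmooth around $(\bar x,\bar y)$ and $(\bar y,\bar u)$, and let*

$$D^*S_2(\bar y\mid\bar u)(0)\cap D^*S_1(\bar x\mid\bar y)^{-1}(0)=\{0\}.$$

*The mapping $M(x,u)=S_1(x)\cap S_2^{-1}(u)$ is Lipschitz-like on its local domain at $(\bar x,\bar u,\bar y)$ if and only if there is $\kappa$ such that*

$$d\big((u^*,x^*),\ \operatorname{gph}[D^*S_1(x\mid y)\circ D^*S_2(y\mid u)]\big)\le\kappa\|y_1^*-y_2^*\| \tag{5.1}$$

*for all $(x,u,y)\in\operatorname{gph}M$ near $(\bar x,\bar u,\bar y)$, all $x^*\in D^*S_1(x\mid y)(y_1^*)$ and all $y_2^*\in D^*S_2(y\mid u)(u^*)$.*

*In this case, for small $\delta>0$, the localized composition $S(x)=S_2(S_1(x)\cap\mathbb B_\delta(\bar y))$ has a subsmooth graph around $(\bar x,\bar u)$, and*

$$D^*S(x\mid u)=D^*S_1(x\mid y)\circ D^*S_2(y\mid u)$$

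*for every $(x,u,y)\in\operatorname{gph}M$ near $(\bar x,\bar u,\bar y)$.*

*Proof.* The graph of $M$ is the preimage of $\operatorname{gph}S_1\times\operatorname{gph}S_2$ under $(x,u,y)\mapsto(x,y,y,u)$. By Lemma 2.1 it is subsmooth, and its normals are the vectors $(x^*,-u^*,y_2^*-y_1^*)$ with $x^*\in D^*S_1(x\mid y)(y_1^*)$ and $y_2^*\in D^*S_2(y\mid u)(u^*)$. Consequently,

$$D^*M(x,u\mid y)(0)=\{(x^*,-u^*): x^*\in D^*S_1(x\mid y)\circ D^*S_2(y\mid u)(u^*)\},$$

and (5.1) is condition $(\mathrm R_\kappa)$ for $M$. Theorem 4.3 gives the equivalence. The local domain of $M$ coincides with $\operatorname{gph}S$ near $(\bar x,\bar u)$, so Theorem 4.4 gives the remaining assertions. $\square$

## 6 Constraint systems

Let $g:\mathbb R^m\to\mathbb R^n$ be $\mathcal C^1$, let $K\subset\mathbb R^n$ be closed and convex, and consider

$$S(x)=\{u: g(u)-x\in K\},\qquad\bar y=g(\bar u)-\bar x\in K. \tag{6.1}$$

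**Corollary 6.1.** *For the mapping (6.1), the following are equivalent, and the infimum of the constants $\kappa$ is the same in each:*

- **(a)** *$S$ is Lipschitz-like on its local domain at $\bar p$ with some constant $\kappa$.*
- **(b)** *For some $\kappa$ and $\delta>0$, we have $d(u,S(x))\le\kappa\,d(g(u)-x,K)$ for all $u\in\mathbb B_\delta(\bar u)$ and $x\in X_\delta$.*
- **(c)** *For some $\kappa$, all $u$ near $\bar u$ and all $y\in K$ near $\bar y$,*

$$d\big(\lambda,\ N_K(y)\cap\ker\nabla g(u)^*\big)\le\kappa\|\nabla g(u)^*\lambda\|\qquad\forall\lambda\in N_K(y). \tag{6.2}$$

*Proof.* By Lemma 2.1, $G$ is subsmooth and

$$N_G(x,u)=\{(-\lambda,\nabla g(u)^*\lambda):\lambda\in N_K(y)\},\qquad y=g(u)-x.$$

As $p$ ranges over $G$ near $\bar p$, the points $u$ and $y\in K$ vary independently near $\bar u$ and $\bar y$. So (6.2) is $(\mathrm R_\kappa)$, and Theorem 4.3 gives (a) $\Leftrightarrow$ (c).

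Given $u$ and $x$, the point $x'=g(u)-\operatorname{proj}_K(g(u)-x)$ satisfies $u\in S(x')$ and $\|x'-x\|=d(g(u)-x,K)$. It tends to $\bar x$ as $(x,u)\to\bar p$. This proves (a) $\Rightarrow$ (b). The converse holds because $u\in S(x')$ implies $d(g(u)-x,K)\le\|x-x'\|$. $\square$

### 6.1 Equalities and inequalities

Let $K=\{y: y_i=0\ (i\in E),\ y_i\le0\ (i\notin E)\}$, and let $I=\{i\notin E:\bar y_i=0\}$. The normal cones to $K$ at points near $\bar y$ are exactly

$$N_J=\{\lambda:\lambda_J\ge0,\ \lambda_i=0\ \text{for } i\notin E\cup J\},\qquad J\subset I.$$

Choose $B\subset E$ such that $\{\nabla g_i(\bar u)\}_{i\in B}$ is a basis of the span of $\{\nabla g_i(\bar u)\}_{i\in E}$. Call $J\subset I$ *positively dependent* if $\nabla g(\bar u)^*\lambda=0$ for some nonzero $\lambda\in N_J$ supported in $B\cup J$. The condition RCPLD [16] requires that, for all $u$ near $\bar u$:

1. the family $\{\nabla g_i(u)\}_{i\in E}$ has rank $|B|$;
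2. the family $\{\nabla g_i(u)\}_{i\in B\cup J}$ is linearly dependent for every positively dependent $J$.

To state the modulus, put

$$\Lambda_J(u)=\{\lambda\in N_J:\lambda_E\in\operatorname{rg}\nabla g_E(u)\},\qquad\sigma_J(u)=\min\{\|\nabla g(u)^*\lambda\|:\lambda\in\Lambda_J(u),\ \|\lambda\|=1\},$$

with the conventions $\min\emptyset=\infty$ and $1/\infty=0$.

**Theorem 6.2.** *For this set $K$, the mapping (6.1) is Lipschitz-like on its local domain at $\bar p$ if and only if RCPLD holds at $\bar u$. In that case,*

$$\operatorname{lip}_{\rm dom}S(\bar p)=\max\{1/\sigma_J(\bar u): J\subset I,\ \sigma_J(\bar u)>0\}. \tag{6.3}$$

*Proof.* *Necessity.* Let (6.2) hold with $\kappa>0$. For $J=\emptyset$, it says that the nonzero singular values of $\nabla g_E(u)$ are at least $1/\kappa$. This gives requirement 1. The gradients indexed by $B$ therefore remain a basis of the span of the equality gradients.

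Let $J$ be positively dependent, with coefficient vector $\lambda$. Then $\lambda_J\ne0$. Suppose that $\{\nabla g_i(u)\}_{i\in B\cup J}$ is linearly independent. Every $\mu\in N_J\cap\ker\nabla g(u)^*$ then has $\mu_J=0$, so (6.2) gives $\|\lambda_J\|\le\kappa\|\nabla g(u)^*\lambda\|$. This is impossible for $u$ near $\bar u$, which proves requirement 2.

*Sufficiency.* We use the Carathéodory argument of [16]. Let $u$ be near $\bar u$ and $v\in\nabla g(u)^*N_J$. By requirement 1, we can write $v=\nabla g(u)^*\lambda$ with $\lambda\in N_J$ supported in $B\cup J'$, where $J'\subset J$ is chosen minimal. The gradients at $u$ indexed by $B\cup J'$ are linearly independent, since a linear dependence would allow us to shrink $J'$. By requirement 2, $J'$ is not positively dependent. There are finitely many such sets, so compactness and continuity give $\|\lambda\|\le\kappa\|v\|$ with $\kappa$ independent of $u$, $J$ and $v$. This is $(\mathrm M_\kappa)$, and Theorem 4.3 applies.

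*The modulus.* By requirement 1, each $\sigma_J$ is continuous near $\bar u$. The cone $N_J$ is the orthogonal sum of $\Lambda_J(u)$ and $\ker\nabla g_E(u)^*\times\{0\}$. If $\sigma_J(u)>0$, the second summand equals $N_J\cap\ker\nabla g(u)^*$, and (6.2) gives $\sigma_J(u)\ge1/\kappa$. Taking $u=\bar u$ proves "$\ge$" in (6.3). It also follows by continuity that the family $\{J:\sigma_J(u)>0\}$ is constant near $\bar u$.

Now represent $v\in\nabla g(u)^*N_J$ by $\lambda\in\Lambda_{J'}(u)$, with $J'\subset J$ minimal. Then $\sigma_{J'}(u)>0$. Indeed, a nonzero $\mu\in\Lambda_{J'}(u)\cap\ker\nabla g(u)^*$ would have $\mu_{J'}\ne0$, and subtracting a multiple of it from $\lambda$ would shrink $J'$. Hence $\|\lambda\|\le\|v\|/\sigma_{J'}(u)$. By continuity, $(\mathrm M_\kappa)$ holds near $\bar p$ for every $\kappa$ larger than the right-hand side of (6.3). This proves "$\le$". $\square$

The right-hand side of (6.3) depends only on $\nabla g(\bar u)$. It is the Hoffman constant of the linearized active constraints; compare the formulas in [24].

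### 6.2 Semidefinite constraints

Let $\mathcal S^d$ be the space of real symmetric $d\times d$ matrices with the trace inner product. Let $g:\mathbb R^m\to\mathcal S^d$, and let $K=\mathcal S^d_+$ be the positive semidefinite cone. By a theorem of Walkup and Wets [25], Hoffman's theorem cannot hold for all linear systems over a nonpolyhedral cone. We now determine exactly which systems are stable.

For a subspace $V\subset\mathbb R^d$, let $\mathcal S(V)$ consist of the symmetric matrices with range in $V$. Put

$$\mathcal S_+(V)=\mathcal S(V)\cap\mathcal S^d_+,\qquad Z(u,V)=\mathcal S(V)\cap\ker\nabla g(u)^*.$$

Recall that $N_K(y)=-\mathcal S_+(\ker y)$. We write $\bar V=\ker\bar y$ and $s=\dim\bar V$, and we denote by $\operatorname{Gr}_r(W)$ the Grassmannian of $r$-dimensional subspaces of $W$.

**Theorem 6.3.** *For $K=\mathcal S^d_+$, the mapping (6.1) is Lipschitz-like on its local domain at $\bar p$ if and only if at least one of the following holds:*

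- **(a)** *$Z(\bar u,\bar V)$ contains no nonzero positive semidefinite matrix (Robinson's condition).*
- **(b)** *$g$ is constant near $\bar u$.*
- **(c)** *$Z(\bar u,\bar V)$ is a line spanned by a positive semidefinite matrix of rank $s$, and $Z(u,V)\ne\{0\}$ for all $u$ near $\bar u$ and all $V\in\operatorname{Gr}_s(\mathbb R^d)$ near $\bar V$.*

*Proof.* If $y\in K$ is near $\bar y$, then $\ker y$ has some dimension $r\le s$ and is close to $\operatorname{Gr}_r(\bar V)$. Conversely, given a neighborhood of $\bar y$, every $V$ close enough to $\operatorname{Gr}_r(\bar V)$ is the kernel of a matrix of $K$ in that neighborhood. Indeed, take $P(\bar y+\eta\,\mathrm{Id})P$, where $P$ is the orthogonal projection onto $V^\perp$ and $\eta>0$ is small.

For each $r\geq1$, the function

$$\sigma(u,V)=\min\{\|\nabla g(u)^*\lambda\|:\lambda\in\mathcal S_+(V),\ \|\lambda\|=1\}$$

is continuous on $\mathbb R^m\times\operatorname{Gr}_r(\mathbb R^d)$.

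*Sufficiency.* We verify (6.2). It is trivial in case (b), and also when $\ker y=\{0\}$. The function $\sigma(\bar u,\cdot)$ is positive on the compact set $\operatorname{Gr}_r(\bar V)$ for $1\le r\le s$ in case (a), and for $1\le r<s$ in case (c). Hence $\sigma$ is bounded away from zero nearby, which gives (6.2) for kernels of these dimensions.

It remains to consider case (c) with $V=\ker y$ of dimension $s$. The restriction of $\nabla g(u)^*$ to $\mathcal S(V)$ has a kernel of dimension at least one by assumption, and at most one by continuity. Its nonzero singular values are therefore bounded away from zero. Its kernel is spanned by a unit matrix $\lambda_0$ that is positive definite on $V$. For $\lambda\in\mathcal S_+(V)$, the projection $\langle\lambda,\lambda_0\rangle\lambda_0$ onto this kernel is positive semidefinite. This gives (6.2).

*Necessity.* Suppose that (6.2) holds with $\kappa>0$ and that (a) fails. Let $r$ be the least rank of a nonzero positive semidefinite matrix in $Z(\bar u,\bar V)$. The set $\{\bar u\}\times\operatorname{Gr}_r(\bar V)$ is connected. By (6.2), on a connected neighborhood of it, $\sigma$ takes values in $\{0\}\cup[1/\kappa,\infty)$. Since $\sigma$ vanishes at one point of this set,

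$$\sigma=0\quad\text{on a neighborhood of }\{\bar u\}\times\operatorname{Gr}_r(\bar V)\text{ in }\mathbb R^m\times\operatorname{Gr}_r(\mathbb R^d). \tag{6.4}$$

If $r=1$, then $\nabla g(u)^*(vv^\top)=0$ for all $u$ near $\bar u$ and all $v$ in a nonempty open set. These matrices $vv^\top$ span $\mathcal S^d$. Hence $\nabla g=0$ near $\bar u$, and (b) holds.

Let $r\ge2$. By (6.4) and the choice of $r$, for each $V\in\operatorname{Gr}_r(\bar V)$ the space $Z(\bar u,V)$ contains a matrix $\lambda_V$ of trace one that is positive definite on $V$. This matrix spans $Z(\bar u,V)$. Otherwise, $Z(\bar u,V)$ would contain a line through $\lambda_V$ that misses the origin. That line would meet the relative boundary of the pointed cone $\mathcal S_+(V)$ at a nonzero matrix of rank less than $r$. Thus, if $r=s$, (6.4) gives (c).

Finally, suppose that $2\le r<s$. Choose $W\subset\bar V$ of dimension $r+1$, and consider the compact convex set

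$$Q=\{\lambda\in Z(\bar u,W):\lambda\succeq0,\ \operatorname{tr}\lambda=1\}.$$

It contains $\lambda_V$ for every $V\in\operatorname{Gr}_r(W)$. The midpoint of two distinct such matrices is positive definite on $W$. So the relative interior of $Q$ consists of its elements of rank $r+1$, and its relative boundary consists exactly of the matrices $\lambda_V$.

The mapping $\lambda\mapsto\operatorname{rg}\lambda$ is a continuous bijection from this compact boundary onto $\operatorname{Gr}_r(W)$, hence a homeomorphism. The boundary is homeomorphic to a sphere, while $\operatorname{Gr}_r(W)$ is the real projective space of dimension $r\ge2$. The latter has fundamental group $\mathbb Z/2\mathbb Z$, and no sphere has this fundamental group. This contradiction completes the proof. $\square$

**Corollary 6.4 (Hoffman's bound for a linear matrix inequality).** *Let $A:\mathbb R^m\to\mathcal S^d$ be linear and let $S(x)=\{u: Au\succeq x\}$. There is $\kappa$ such that*

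$$d(u,S(x))\le\kappa\,d(Au-x,\mathcal S^d_+)\qquad\forall u\in\mathbb R^m,\ x\in\operatorname{dom}S$$

*if and only if $\operatorname{rg}A$ contains a positive definite matrix, or $A=0$, or $\operatorname{rg}A$ is the orthogonal complement of a positive definite matrix.*

*Proof.* The graph of $S$ is a cone. By scaling, the bound is equivalent to Corollary 6.1(b) at the origin. Apply Theorem 6.3 with $\bar V=\mathbb R^d$ and $Z(u,\bar V)=(\operatorname{rg}A)^\perp$. By separation, case (a) holds exactly when $\operatorname{rg}A$ contains a positive definite matrix. $\square$

## 7 Conclusions

For mappings with subsmooth graph, the reduced coderivative characterizes Lipschitzian stability on the local domain and gives its exact modulus, without any prior description of that domain. The same condition determines the tangent and normal cones of the domain and of the values, and it leads to a constant rank theorem and an exact chain rule. For equalities and inequalities, the condition is RCPLD. For a semidefinite constraint, it reduces to three explicit cases. Example 4.1 shows that an extension to general closed graphs must use additional information on how different branches of the graph lie relative to each other.
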